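\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbf{E}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\ba}{\bm{a}}\newcommand{\bb}{\bm{b}}\newcommand{\bc}{\bm{c}}
\newcommand{\bL}{\bm{L}}\newcommand{\bR}{\bm{R}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\bX}{\bm{X}}\newcommand{\bx}{\bm{x}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Mb}{\mathbf{M}}\newcommand{\Sbb}{\mathbf{S}}

\title{A Moment-Matching Proof of the BEGIN Theorem}
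\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The binary expansion group intersection network (BEGIN) theorem of Zhou and
Zhang describes conditional independence of binary random vectors in three
ways: by linear conditional expectations, by a factorization of the covariance
matrix of interactions, and by a block-diagonal generalized Schur complement.
We prove the full theorem, with zero-probability cells allowed, in four short
implications. The proof uses the expansion of a cell indicator into
interactions, the tower property, and the identity $\Mb\Mb^{+}\Mb=\Mb$. Its main
feature is that the converse is deduced from the forward direction. A law that
satisfies the Schur-complement condition has the same moments as the
conditionally independent law with the same two margins, so the two laws are
equal.
\end{abstract}

\section{Introduction}
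For Gaussian vectors, conditional independence can be read from a Schur
complement of the covariance matrix \citep{lauritzen1996}. For discrete vectors,
a similar reading becomes possible once products of the variables are added to
that matrix. \citet{loh2012} showed this for exponential-family graphical
models, and \citet{brown2025} for a binary response with binary predictors. The
BEGIN theorem of \citet[Theorem~2.3]{zhou2026} treats three binary vectors
$\bA,\bB,\bC$ with any joint law, including laws whose covariance matrix is
singular.

We know of two routes to this theorem. The first is that of \citet{zhou2026}. It
takes the linearity of conditional expectations from \citet{brown2025} and
handles covariances through the \emph{Hadamard prism}, a matrix-valued map built
from the Walsh--Hadamard transform. This description follows their main text; we
have not seen their supplementary material.

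The second route is to specialize the general theory of regression residuals.
\citet{daudin1980} characterized conditional independence by the absence of
correlation between the residuals, given $\bB$, of functions of $(\bA,\bB)$ and
of $(\bB,\bC)$. \citet{baba2004} related partial covariance to expected
conditional covariance when regressions are linear. The closest work is
\citet[Theorem~8 and Corollary~9]{fukumizu2004}, who identify a Schur complement
of kernel covariance operators with an expected conditional covariance and derive
a criterion for conditional independence. On this route one first has to find out
what the Schur complement means under an \emph{arbitrary} law.

This note shows that it is enough to compute the Schur complement under
conditional independence, where it is zero. It makes two contributions:
\begin{enumerate}[(i)]
\item We give a self-contained proof of all four equivalences in the BEGIN
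theorem. It needs no Hadamard prism, no rank or row-space lemma, and no theory of
least squares or conditional covariance. Singular laws need no separate treatment.
\item We note that the same argument evaluates the Schur complement when
conditional independence fails, and that it applies to other encodings of
finite-valued variables.
\end{enumerate}

The ingredients are classical. The expansion of indicators is the starting point
of Boolean Fourier analysis \citep[Chapter~1]{odonnell2014} and also underlies
Lemma~2.2 in the arXiv version of \citet{brown2025}. The auxiliary law is the
Markov combination of \citet{dawid1993}, and \citet{fukumizu2004} also finish by
comparing the joint law with a conditionally independent one. The pattern of the
converse is that of the textbook proof that uncorrelated, jointly Gaussian vectors
are independent. What we add is the observation that applying the forward
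direction to the Markov combination replaces the regression analysis altogether.

Section~\ref{sec:main} states the theorem and explains the argument.
Section~\ref{sec:general} treats other encodings, and
Section~\ref{sec:discussion} concludes. Complete proofs follow the references, in
the supplementary material.

\section*{Notation}
An \emph{interaction} of $\bX\in\{\pm1\}^p$ is a monomial
$X_\Lambda:=\prod_j X_j^{\Lambda_j}$ with $\Lambda\in\{0,1\}^p$. The $2^p$
interactions, including the constant $1$, form the group $\langle\bX\rangle$, and
the vector $\bX^{\otimes}$ lists them. We write $\Mb^{+}$ for the Moore--Penrose
inverse of $\Mb$, $\|\Mb\|_F$ for its Frobenius norm, and $\Mb[\cL,\cR]$ for its
block with rows $\cL$ and columns $\cR$. A law and its mass function share one
symbol, and margins are indicated by their arguments, as in $P(\ba,\bb)$.
Equalities between random variables hold almost surely.

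\section{Main Results}\label{sec:main}
\subsection{Conditional Independence and Interaction Covariances}
Let $(\bA,\bB,\bC)\in\{\pm1\}^r\times\{\pm1\}^s\times\{\pm1\}^t$ have an
arbitrary law $P$. The statement $\bA\indep\bC\mid\bB$ means that
$P(\ba,\bc\mid\bb)=P(\ba\mid\bb)P(\bc\mid\bb)$ whenever $P(\bb)>0$. Let the
column vectors $\bZ$, $\bL$ and $\bR$ list, respectively, the interactions in
\[
\cB:=\langle\bB\rangle\setminus\{1\},\qquad
\cL:=\langle\bA,\bB\rangle\setminus\langle\bB\rangle,\qquad
\cR:=\langle\bB,\bC\rangle\setminus\langle\bB\rangle .
\]
Write $\Sig$ for the covariance matrix of $(\bZ,\bL,\bR)$ and
$\Sig_{\cB},\Sig_{\cL},\Sig_{\cR}$ for its diagonal blocks. The generalized Schur
complement of $\Sig_{\cB}$ is
\[
\Sbb:=\Sig[\cL\cup\cR,\cL\cup\cR]
-\Sig[\cL\cup\cR,\cB]\,\Sig_{\cB}^{+}\,\Sig[\cB,\cL\cup\cR].
\]

\begin{theorem}[BEGIN; \citealp{zhou2026}]\label{thm:begin}
For every law $P$, each of the following conditions implies the other three.
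\begin{enumerate}[(a)]
\item $\bA\indep\bC\mid\bB$.
\item For all $\Lambda_1\in\{0,1\}^r$ and $\Lambda_2\in\{0,1\}^t$, there are
$\bm\alpha_{\Lambda_1},\bm\gamma_{\Lambda_2}\in\mathbb{R}^{2^s}$ with
\begin{align*}
\E[A_{\Lambda_1}\mid\bB,\bC]&=\E[A_{\Lambda_1}\mid\bB]
=\bm\alpha_{\Lambda_1}^{\top}\bB^{\otimes},\\
\E[C_{\Lambda_2}\mid\bA,\bB]&=\E[C_{\Lambda_2}\mid\bB]
=\bm\gamma_{\Lambda_2}^{\top}\bB^{\otimes}.
\end{align*}
\item For some matrices $\Mb_1$ and $\Mb_2$,
\[
\Sig=\begin{pmatrix}
\Sig_{\cB} & \Sig_{\cB}\Mb_1^{\top} & \Sig_{\cB}\Mb_2^{\top}\\
\Mb_1\Sig_{\cB} & \Sig_{\cL} & \Mb_1\Sig_{\cB}\Mb_2^{\top}\\
\Mb_2\Sig_{\cB} & \Mb_2\Sig_{\cB}\Mb_1^{\top} & \Sig_{\cR}
\end{pmatrix}.
\]
\item The off-diagonal blocks $\Sbb[\cL,\cR]$ and $\Sbb[\cR,\cL]$ are zero.
\end{enumerate}
\end{theorem}

We prove (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a). The
first three steps are direct substitutions. The last compares $P$ with the
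following law.

\begin{definition}\label{def:Q}
The \emph{Markov combination} of the $(\bA,\bB)$ and $(\bB,\bC)$ margins of $P$ is
\[
Q(\ba,\bb,\bc):=P(\bb)\,P(\ba\mid\bb)\,P(\bc\mid\bb),
\]
with $Q(\ba,\bb,\bc):=0$ when $P(\bb)=0$.
\end{definition}

Summing over $\bc$ gives $P(\ba,\bb)$, and summing over $\ba$ gives $P(\bb,\bc)$.
Thus $Q$ is a probability law with the same two margins as $P$, and it satisfies
(a) by construction. The comparison with $Q$ also shows what the Schur complement
measures when (a) fails.

\begin{corollary}\label{cor:gap}
For every law $P$,
\[
\Sbb[\cL,\cR]=\E_P[\bL\bR^{\top}]-\E_Q[\bL\bR^{\top}],
\qquad
\|\Sbb[\cL,\cR]\|_F^2=2^{r+2s+t}\sum_{\bx}\bigl(P(\bx)-Q(\bx)\bigr)^2 ,
\]
where the sum runs over all cells $\bx=(\ba,\bb,\bc)$.
\end{corollary}

These are finite forms of known kernel identities; see \citet{fukumizu2004} and
\citet[Remark~2.1]{miyazaki2025}. The regression route must establish the first of
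them on the way to the theorem. Here it comes afterwards, by one subtraction.

\subsection{Examples}
\begin{enumerate}
\item \textbf{Three bits.} Let $r=s=t=1$, so that $\bL=(A,AB)^{\top}$ and
$\bR=(C,BC)^{\top}$. The two margins fix every moment except those of $AC$ and
$ABC$. With $u:=\E_P[AC]-\E_Q[AC]$ and $v:=\E_P[ABC]-\E_Q[ABC]$,
\[
\Sbb[\cL,\cR]=\begin{pmatrix}u&v\\ v&u\end{pmatrix},
\qquad
P(a,b,c)-Q(a,b,c)=\frac{ac\,(u+bv)}{8}.
\]
If $A$ and $B$ are independent fair signs and $C=AB$, then $Q$ is uniform and
$(u,v)=(0,1)$. In this case $Q$ charges cells that $P$ does not, which the proof
allows.

\item \textbf{A singular conditioning block.} Encode three categories by
$\bB=(B_1,B_2)$, leaving the value $(-1,-1)$ unused. Then $B_1+B_2-B_1B_2=1$, so
$\Sig_{\cB}$ is singular and $\Mb_1,\Mb_2$ are not unique. Any choice serves for
(c)$\Rightarrow$(d), and the step (d)$\Rightarrow$(a) does not refer to them.
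\end{enumerate}

\subsection{The moment-matching step}
A law on the cube is determined by its $(\bA,\bB)$ margin, its $(\bB,\bC)$ margin,
and the matrix $\E[\bL\bR^{\top}]$. Condition (d) is a formula for that matrix in
terms of the two margins. Hence at most one law with given margins satisfies (d).
By the forward direction, the Markov combination is such a law. This is the whole
of the converse.

For comparison, the regression route passes from (d) to (a) in four steps, even on
a finite space. One checks that the rows of $\Sig[\cL\cup\cR,\cB]$ lie in the row
space of $\Sig_{\cB}$, so that the pseudoinverse solves the normal equations; this
is equation (2.4) of \citet{zhou2026}. One identifies the linear fit with the
conditional expectation given $\bB$. One deduces that
$\Sbb[\cL,\cR]=\E[\Cov(\bL,\bR\mid\bB)]$. Finally, one chooses test functions that
remove the average over $\bB$. Moment matching uses none of these steps.

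\section{Other Encodings of Finite-Valued Variables}\label{sec:general}
Only the linear spans of the interactions matter in the argument.

\begin{proposition}\label{prop:general}
Let $\bA,\bB,\bC$ take finitely many values, and let $\bZ,\bL,\bR$ be
vector-valued functions of $\bB$, $(\bA,\bB)$ and $(\bB,\bC)$, respectively.
Suppose that, almost surely, every function of $\bB$ is affine in $\bZ$, every
function of $(\bA,\bB)$ is affine in $(\bZ,\bL)$, and every function of
$(\bB,\bC)$ is affine in $(\bZ,\bR)$. Form $\Sig$ and $\Sbb$ from these vectors.
Then conditions (a), (c) and (d) of Theorem~\ref{thm:begin} are equivalent.
\end{proposition}

This covers dummy coding of multinomial variables. It also settles a point of
convention. We have regarded $\cB,\cL,\cR$ as sets of formal monomials. One may
instead identify monomials that are equal as random variables before forming these
sets. The hypotheses of Proposition~\ref{prop:general} still hold, and conditions
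(a) and (b) do not change, so Theorem~\ref{thm:begin} is true under either reading.

\section{Discussion}\label{sec:discussion}
The proof explains the analogy with Gaussian models drawn by \citet{zhou2026}.
Gaussian vectors and binary interactions share two properties. Conditional means
are affine in the conditioning features, which gives the forward direction. The
first two moments of the features determine the law, which gives the converse,
because the Markov combination stays within the family. This note concerns only the
exact characterization; the dyadic approximation of continuous variables in
\citet{zhou2026} is a separate result.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Proof of Theorem~\ref{thm:begin}}
For $\bX,\bx\in\{\pm1\}^p$,
\begin{equation}\label{eq:cell}
\mathbf{1}\{\bX=\bx\}=\prod_{j=1}^p\frac{1+x_jX_j}{2}
=2^{-p}\sum_{\Lambda}x_\Lambda X_\Lambda .
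\end{equation}
So every function of $\bX$ is a linear combination of its interactions, and the
means of the interactions determine the law of $\bX$.

\medskip\noindent
(a)$\Rightarrow$(b). By (a), $P(\ba\mid\bb,\bc)=P(\ba\mid\bb)$ whenever
$P(\bb,\bc)>0$. Hence $\E[A_{\Lambda_1}\mid\bB,\bC]=\E[A_{\Lambda_1}\mid\bB]$, which
is linear in $\bB^{\otimes}$ by \eqref{eq:cell}. Exchanging $\bA$ and $\bC$ gives
the second line of (b).

\medskip\noindent
(b)$\Rightarrow$(c). Each entry of $\bL$ is an interaction of $\bA$ times an
interaction of $\bB$. By (b), $\E[\bL\mid\bB,\bC]$ is therefore a function of $\bB$,
and by \eqref{eq:cell} it equals $\bm m+\Mb_1\bZ$ for some constant $\bm m$ and
$\Mb_1$. Since $\bZ$ and $\bR$ are functions of $(\bB,\bC)$, the tower property gives
\[
\Cov(\bL,\bZ)=\Mb_1\Sig_{\cB},\qquad \Cov(\bL,\bR)=\Mb_1\Cov(\bZ,\bR).
\]
Exchanging $\bA$ and $\bC$ gives $\Cov(\bR,\bZ)=\Mb_2\Sig_{\cB}$ for some $\Mb_2$.
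Thus $\Cov(\bL,\bR)=\Mb_1\Sig_{\cB}\Mb_2^{\top}$, and the remaining off-diagonal
blocks are transposes of these.

\medskip\noindent
(c)$\Rightarrow$(d). We have
$\Sbb[\cL,\cR]=\Mb_1(\Sig_{\cB}-\Sig_{\cB}\Sig_{\cB}^{+}\Sig_{\cB})\Mb_2^{\top}=\mathbf 0$,
and likewise $\Sbb[\cR,\cL]=\mathbf 0$.

\medskip\noindent
(d)$\Rightarrow$(a). The law $Q$ of Definition~\ref{def:Q} satisfies (a), and hence
(d) by the steps above. So the equation
\begin{equation}\label{eq:match}
\E[\bL\bR^{\top}]=\E[\bL]\,\E[\bR]^{\top}+\Cov(\bL,\bZ)\,\Sig_{\cB}^{+}\Cov(\bZ,\bR)
\end{equation}
holds under both $P$ and $Q$. Its right side depends only on the $(\bA,\bB)$ and
$(\bB,\bC)$ margins, which $P$ and $Q$ share. Every interaction of $(\bA,\bB,\bC)$
is an interaction of $(\bA,\bB)$, an interaction of $(\bB,\bC)$, or an entry of
$\bL\bR^{\top}$. Thus every interaction has the same mean under $P$ and $Q$. By
\eqref{eq:cell}, $P=Q$, so $P$ satisfies (a). \qed

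\subsection{Proof of Corollary~\ref{cor:gap}}
By definition, $\Sbb[\cL,\cR]$ is the left side of \eqref{eq:match} minus the right
side, both computed under $P$. The right side is the same under $Q$, where it equals
$\E_Q[\bL\bR^{\top}]$. This proves the first identity.

Put $\bX=(\bA,\bB,\bC)$, $p=r+s+t$ and $d_\Lambda=\E_P[X_\Lambda]-\E_Q[X_\Lambda]$.
Then $d_\Lambda=0$ unless $X_\Lambda$ involves both $\bA$ and $\bC$. In that case
$X_\Lambda$ occurs exactly $2^s$ times in $\bL\bR^{\top}$, once for each way of
writing its $\bB$-part as an ordered product of two elements of $\langle\bB\rangle$.
So $\|\Sbb[\cL,\cR]\|_F^2=2^s\sum_\Lambda d_\Lambda^2$. By \eqref{eq:cell},
$P(\bx)-Q(\bx)=2^{-p}\sum_\Lambda x_\Lambda d_\Lambda$. Since
$\sum_{\bx}x_\Lambda x_{\Lambda'}=2^p\,\mathbf 1\{\Lambda=\Lambda'\}$, it follows that
$\sum_\Lambda d_\Lambda^2=2^p\sum_{\bx}(P(\bx)-Q(\bx))^2$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}
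Under (a), $\E[\bL\mid\bB,\bC]$ and $\E[\bR\mid\bA,\bB]$ are functions of $\bB$, hence
affine in $\bZ$. The implications (a)$\Rightarrow$(c)$\Rightarrow$(d) now follow as in
the proof of Theorem~\ref{thm:begin}.

Under (d), equation \eqref{eq:match} again gives
$\E_P[\bL\bR^{\top}]=\E_Q[\bL\bR^{\top}]$. Fix a cell $(\ba,\bb,\bc)$ and write
\[
\mathbf 1\{\bA=\ba,\bB=\bb\}=f(\bB)+\bm\lambda^{\top}\bL,\qquad
\mathbf 1\{\bB=\bb,\bC=\bc\}=g(\bB)+\bm\rho^{\top}\bR .
\]
Each equation involves only one of the shared margins, so it holds almost surely under
both $P$ and $Q$. Their product expresses the indicator of the cell as
$\bm\lambda^{\top}\bL\bR^{\top}\bm\rho$ plus a function of $(\bA,\bB)$ plus a function of
$(\bB,\bC)$. Each of the three terms has the same mean under $P$ and $Q$. Hence $P=Q$,
and (a) holds. \qed

\end{document}
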